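# The Secure Function Computation Capacity of the Binary Erasure Channel Is Uncomputable for Correlated Sources with a Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secure two-party function computation (SFC) capacity of Wang and Ishwar for semi-honest parties. Our sources are correlated, and they are memoryless except for one private selection of Bob's, which stays fixed across samples as in string oblivious transfer (OT). We relate such problems to index coding. We then prove that no algorithm approximates their capacity to arbitrary accuracy, even when only Bob has an output and it is linear in Alice's data. The correlated randomness is fixed in advance: it may be the binary erasure channel or source with any rational erasure probability in $(0,1)$, or a supply of bit OTs. In particular, the amortized number of OTs that these problems need per sample cannot be computed to within any additive constant.

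## I. Introduction

Two parties who want to compute on their joint data with unconditional privacy must in general consume a noisy resource. Wang and Ishwar [1] measure this consumption by the *SFC capacity*, the number of function samples obtained per sample of correlated randomness. They determine it for sample-wise OT over binary erasures and give a protocol for every function. They note that this protocol is suboptimal, because it ignores both the correlation of the sources and the structure of the function. This leaves the problem of finding the SFC capacity of the erasure channel.

We show that this problem has no computable solution. Our sources have the form used in [1] for string OT, with side information added: Bob makes one selection, which determines what he sees of Alice's data and what he must compute. Since Alice may not learn the selection, her use of the resource must serve all selections at once. It therefore acts as an index code, whose receivers are the possible versions of Bob. We turn this observation into upper and lower bounds on capacity. From any Turing machine we then build problems whose most efficient codes are wired by permutations of Alice's data. Suitable permutations exist if the machine halts. If it does not halt, then for large enough symbols every protocol falls short of their rate.

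Throughout, the parties are semi-honest and computationally unbounded. OT suffices for all secure computation [2]. Bounds on the amount needed come from entropic monotones [3]–[6], and our converse starts from the equivocation bound of [3]–[5]. Particular OT capacities continue to be determined [7], [8], and the existence of a secure non-interactive reduction is decidable [9]. Undecidability theorems for network coding and entropy regions [10], [11] concern exact questions and do not by themselves exclude approximation. Uncomputability was recently proved for quantum channels and Gaussian networks [12], [13], where the hard instance is the channel. Here the channel is fixed and elementary.

Our source of hardness is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick [14], [15]. We also draw on index coding [16], its pliable variant [17], and coding for computing [18]. We recover permutations with the Friedgut–Kalai–Naor theorem [19], much as Kalai [20] recovers dictators in Arrow's theorem.

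## II. Problem Formulation

We first recall the framework of [1]. We then define selection problems and their broadcast rate, and finally the permutation problem from which we reduce. Logarithms are binary.

### A. Secure Two-Party Function Computation

Alice holds $A^k$ and Bob holds $B^k$, over finite alphabets. Bob wants $G^k$, where $G_i=g(A_i,B_i)$, and Alice has no output. They have private randomness $Z_A,Z_B$ and may exchange any finite number of discrete messages, with transcript $M$. They also use $n$ samples of a resource, which gives $X^n$ to Alice and $Y^n$ to Bob. We consider three resources, each with an *equivocation* $\eta$.

- *BES($p$):* $X$ is a uniform bit. $Y$ is an erasure with probability $p$ and equals $X$ otherwise. Here $p\in(0,1)$ is rational and $\eta=p$.
- *BEC($p$):* the same, except that Alice chooses the inputs, possibly between messages. Again $\eta=p$.
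- *OT source:* $X$ is a pair of uniform bits. $Y$ consists of a uniform index and the bit with that index. Here $\eta=1$. One sample gives one bit OT with chosen inputs [21].

A rate $r>0$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there is a protocol with $k/n>r-\epsilon$ in which Bob's estimate satisfies $\Pr[\hat G^k\ne G^k]<\epsilon$ and

$$I(A^k;Z_B,Y^n,M\mid B^k,G^k)<\epsilon,\tag{1}$$

$$I(B^k;Z_A,X^n,M\mid A^k)<\epsilon.\tag{2}$$

The protocol is *perfectly private* if both quantities are zero. The *SFC capacity* $C$ is the supremum of the achievable rates. Thus $1/C$ is the amortized resource cost of one function sample.

### B. Selection Problems

In a *selection problem*, the $A_i$ are iid and $B_i=(\beta,S_i)$. The selection $\beta$ is uniform on $\{1,\dots,m\}$ and independent of $A^k$. Given $\beta$, the side information $S^k$ is the output of a memoryless channel $P_{S|A,\beta}$ with input $A^k$. The problem is specified by $g$ and finite tables of rational probabilities. String OT is a selection problem with no side information. A selection is *idle* if it makes $S_i$ and $G_i$ constant.

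A *broadcast code* is a channel from $A^k$ to a discrete variable $W$, with $W-A^k-B^k$ a Markov chain, together with a possibly randomized estimate of $G^k$ from $(W,B^k)$. No privacy is required. Its rate is $I(A^k;W)/k$, and its error is the largest error probability over the selections. The *broadcast rate* $R^*$ is the infimum of the numbers $R$ for which there are codes of rate at most $R$ and arbitrarily small error.

### C. Permutation Tests

A *subgroup test* consists of finitely many generators and a distribution on finitely many challenges. A finite action assigns to each generator a permutation of one finite set. A challenge accepts or rejects a point of that set according to which words, from a finite list, fix the point. The value of the action is the probability that a random challenge accepts a uniform point.

**Theorem II.1** ([14, Theorems 7.3 and 7.4], [15, Theorem 1.1]). *There is an algorithm that maps each Turing machine to a subgroup test with the following properties. If the machine halts, some finite action has value 1. Otherwise, the supremum of the values of finite actions is less than 1.*

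We need a version that only asks for points to be fixed. Let $\Omega=\{1,\dots,k\}\times\{0,1\}$, and let $J$ be the permutation that flips the second coordinate. A *permutation test* consists of finitely many generators $s$ and finitely many *clauses*. A clause is a nonempty finite set of nonempty words in the letters $s$, $s^{-1}$ and $J$.

An action assigns a permutation of $\Omega$ to each generator, for some $k$. A point *passes* if every clause contains a word that fixes it. The action is *perfect* if every point passes. The *value* of the test is the supremum, over actions, of the fraction of points that pass.

**Lemma II.1.** *From a Turing machine one can compute a permutation test that has a perfect action if the machine halts, and has value less than 1 otherwise.*

*Proof.* Let $\mathcal U$ be the set of words in the subgroup test, each written as a nonempty word. For each $\mathcal F\subseteq\mathcal U$ that some challenge of positive probability rejects, require that some $u\notin\mathcal F$ fix the point $x$ or that some $u\in\mathcal F$ move it. Introduce three new generators $c_{u,1},c_{u,2},c_{u,3}$ for each $u$. Replace "$u$ moves $x$" by "one of the words $c_{u,j}^{-1}Jc_{u,j}u$ fixes $x$." Finally, add the clause $\{JJ\}$, which every point satisfies.

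Conjugates of $J$ have no fixed points, so the new condition implies the old one. A passing point is therefore accepted with probability one. This proves the second claim.

For the first claim, take two disjoint copies of an action of value 1 and identify their union with $\Omega$. The pairs $\{x,ux\}$ with $ux\ne x$ form a graph of maximum degree at most two, which is a union of three matchings. Extend each matching to a pairing of all of $\Omega$. Each pairing is a conjugate of $J$, and this defines $c_{u,j}$. ∎

## III. Secure Computation by Broadcast

This section introduces the masked broadcast (**MBC**) protocol and a converse in terms of $R^*$. The converse, and the way the protocol obtains its keys, are used again in Sections IV and V.

### A. Masked Broadcast Protocol

A *key* is a uniform string of Alice's, which Bob privately chooses to *open* or leave *closed*. Suppose that, whatever his input, he closes at most $a$ key bits and opens at most $b$. The keys can be drawn from erasures as in the sample-wise OT protocol of [1].

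- In the channel model, Alice first transmits uniform bits.
- Bob aborts if there are fewer than $a$ erasures or fewer than $b$ non-erasures.
- Otherwise he assigns distinct positions to the key bits uniformly at random, using erased positions for closed bits and unerased positions for open bits. He announces the assignment.

Suppose now that $A_i$ is a binary vector and that, for each selection, $S_i$ and $G_i$ are fixed linear functions of $A_i$. A *linear code* is a linear function $W\in\mathbb F_2^\ell$ of $A^k$ such that, for each $\beta$, we have $G^k=E_\beta W+E'_\beta S^k$ for some matrices $E_\beta,E'_\beta$. Let $R_{\rm lin}$ be the infimum of $\ell/k$ over such codes. Let the columns of $\Lambda_j$ be a basis of $\ker E_j$. The **MBC** protocol runs as follows.

- The parties draw keys $K_1,\dots,K_m$, where $K_j$ has $\dim\ker E_j$ bits. Bob opens all but $K_\beta$.
- Alice sends $W+\sum_j\Lambda_jK_j$.
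- Bob removes the open keys, applies $E_\beta$, and adds $E'_\beta S^k$.

### B. Analysis and Achievable Rates

The abort event is independent of the inputs. Given no abort, the erasure pattern is exchangeable, so the announced assignment is uniform and independent of the inputs and of $X^n$. Alice therefore learns nothing. The closed keys are uniform and independent of Bob's view and of $A^k$. The abort probability vanishes as $n$ grows, provided that for some fixed $\epsilon>0$,

$$n\ge(1+\epsilon)\max\{a/p,\ b/(1-p)\}.\tag{3}$$

In **MBC**, Bob sees $W$ plus a uniform element of $\ker E_\beta$. This reveals only $E_\beta W$, which is a function of his input and output. We may take $a=\ell$ and $b=(m-1)\ell$. Repeating the code over many blocks gives the following theorem.

**Theorem III.1.** *For a linear selection problem as above and the BES/BEC($p$) with $p\le1/m$, the **MBC** protocol is perfectly private and gives $C\ge p/R_{\rm lin}$.*

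The converse needs no linearity.

**Theorem III.2.** *For any selection problem with an idle selection, and any of the three resources, $C\le\eta/R^*$.*

*Proof.* Take a protocol with parameter $\epsilon$ and put $W=(X^n,M)$. Given the inputs, the probability of an execution is a product of three factors. One depends on $(A^k,Z_A,X^n,M)$, one on $(B^k,Z_B,Y^n,M)$, and one on $(X^n,Y^n)$. Hence $\hat G^k$ is independent of $A^k$ given $(W,B^k)$. A decoder that draws $\hat G^k$ from its conditional law given $(W,B^k)$ thus errs with probability less than $\epsilon$.

Let $P^0_{W|A^k}$ be the conditional law of $W$ under the idle selection. By (2) and Pinsker's inequality, $P_{A^kB^kW}$ is within total variation $\sqrt\epsilon$ of $P_{A^kB^k}P_{W|A^k}$. Conditioning on the idle selection shows that $P_{A^k}P^0_{W|A^k}$ is within $m\sqrt\epsilon$ of $P_{A^kW}$. So $P^0_{W|A^k}$, with the same decoder, is a broadcast code of error at most $m(\epsilon+(m+1)\sqrt\epsilon)$.

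Under the idle selection, (1) gives

$$I(A^k;W)\le I(A^k;Y^n,M)+H(X^n|Y^n)\le m\epsilon+n\eta.$$

Dividing by $k$ and letting $\epsilon\to0$ shows that $R^*\le\eta/r$ for every achievable $r$. ∎

**Corollary III.1.** *If a linear selection problem has an idle selection and $R_{\rm lin}=R^*$, then its capacity over the BES/BEC($p$) is $p/R^*$ for all $p\le1/m$.*

## IV. Secure Computation Along Permutations

We now associate a selection problem with a permutation test and an integer $w\ge2$. When the test has a perfect action, the **PATH** protocol solves this problem efficiently.

### A. Sources and Function

Let $\mathbb F$ be the field with $2^w$ elements, and let $N=|\Omega|=2k$. Alice's data is a fixed number of independent uniform vectors in $\mathbb F^\Omega$. Her sample $A_i$ consists of their entries at the points $(i,0)$ and $(i,1)$.

Create a *path* for each word of each clause. For each generator $s$, also create a *reference path* with the one-letter word $s$. A path with word $s_r\cdots s_1$ owns $r+1$ vectors called *layers*, numbered $0,\dots,r$. It also owns $r-1$ *ballast* vectors, which will put the second string of certain OTs to use.

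Step $l$ of a path joins layers $l-1$ and $l$. If $s_l$ is a generator or $J$, the step has label $s_l$, its *tail* $U$ is layer $l-1$, and its *head* $V$ is layer $l$. If $s_l=s^{-1}$, its label is $s$ and the tail and head are exchanged.

Let $\nu$ be the number of paths, and let $\lambda$ be the sum of $2r-1$ over them. Alice also has $L$ *spare* vectors. We take $L=\lceil p/(1-p)\rceil(\lambda+1)$ for the BES/BEC($p$), and $L=0$ for the OT source. Define

$$R_w=2w(\lambda+L),\qquad\text{so that}\qquad H(A^k)=kR_w+\nu wN.\tag{4}$$

A selection may give Bob a *hint*, pose a *query*, and require further output. A query specifies, at each point $x$, a vector $D(x)\in\mathbb F^t$ that is linear in the sample containing $x$. Each point is independently *active* with probability $1/w$, and Bob knows which points are active. At an active point he is given an independent uniform direction $\theta\in(\mathbb F\setminus\{0\})^t$ and the line $D(x)+\mathbb F\theta$. He must output $D(x)$. Given the line, any one coordinate of $D(x)$ determines the others.

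The selections are listed below. The set $T\subseteq\Omega$ contains each point independently with probability $1/2$.

| Selection | One for each | Hint | Query $D(x)$ | Further output |
|---|---|---|---|---|
| Idle | (one in all) | none | none | none |
| Spare | spare vector | none | none | that vector |
| Forward | step $(U,V)$ | $U$ | $V(x)$ | none |
| Backward | step $(U,V)$ | $V$ | $U(x)$ | none |
| Swap | step $(U,V)$ labeled $J$ | none | $U(Jx)+V(x)$ | none |
| Match | step $(U,V)$ of a clause path labeled by a generator, whose reference step is $(U',V')$ | $T$, $U$ on $T$, $U'$ on $T^c$ | $(V(x),V'(x))$ | none |
| Clause | clause | none | for each of its paths, the sum of the first and last layers at $x$ | the ballast of its paths |

Given the selection, all of this is memoryless with rational probabilities. For each value of $B_i$, the output is linear in $A_i$.

### B. Path Protocol

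Fix a perfect action, known to both parties. Taking disjoint copies makes one available for every multiple $k$ of some $k_0$.

On a path with word $s_r\cdots s_1$, each point $x_0$ starts a *trajectory* $x_l=s_lx_{l-1}$. Let $d_l$ be the sum of layer $l-1$ at $x_{l-1}$ and layer $l$ at $x_l$. On a step labeled $s$, these *differences* are the symbols $U(x)+V(sx)$. Let $F_1,\dots,F_{r-1}$ be the path's ballast symbols at $x_0$.

- For each trajectory the parties draw keys $K_1,\dots,K_r\in\mathbb F$, and pairs of keys $(K'_l,K''_l)$ for $1\le l<r$. Put $K'_0=K'_r=0$. They also draw one key for each spare symbol.
- Alice sends each spare symbol plus its key. For each trajectory she sends
$$d_l+K_l+K'_{l-1}+K'_l\quad(1\le l\le r),\qquad F_l+K''_l\quad(1\le l<r).$$
- Under a clause selection, Bob opens the keys $K''$ on that clause's paths and the keys $K'$ on all other paths. For each active point $x$, he picks a word of the clause that fixes $x$. On its path he opens $K_1,\dots,K_r$ for the trajectory starting at $x$.
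- Under any other selection, Bob opens all the keys $K'$. Under a spare selection he also opens the keys of that vector. If there is a query, then for each active point he opens the key $K_l$ of the one difference that, together with his hint, gives a coordinate of the query.
- All other keys stay closed.

### C. Analysis and Achievable Rates

For forward, backward and swap selections, the required difference is the one on the given step that involves the queried symbols. For a match selection and an active point $y$, put $x=s^{-1}y$. Bob uses $U(x)+V(y)$ if $x\in T$, and $U'(x)+V'(y)$ otherwise.

For a clause selection, the chosen trajectory returns to $x$. The keys $K'$ cancel in the sum of its $r$ masked differences. Bob thus obtains $d_1+\dots+d_r$, which is a coordinate of $D(x)$. He also obtains the ballast. So the protocol is correct unless it aborts.

Bob sends only what is needed to draw the keys, so his privacy is perfect. For Alice's privacy, note that different trajectories and spare symbols use independent keys. On one trajectory there are three cases.

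- If the keys $K'$ are open, Bob learns the differences whose keys $K_l$ he opened. Everything else is one-time padded.
- If the keys $K'$ and $K$ are closed, he learns only the ballast.
- If the keys $K'$ are closed and the keys $K$ are open, the vector $(K'_{l-1}+K'_l)_l$ is uniform among vectors with sum zero. He learns only the ballast and $d_1+\dots+d_r$.

Every symbol he learns is a function of $(B^k,G^k)$. Hence Alice's privacy is perfect as well.

Bob always opens exactly one key from each pair $(K'_l,K''_l)$. With the OT source, such a pair costs $w$ samples. Each $K_l$ also costs $w$ samples, with the second string discarded. The total is $w\lambda N=kR_w$.

With erasures, Bob closes at most $a=wN(\lambda+L)=kR_w$ bits and opens at most $b=wN(\lambda+1)$. Our choice of $L$ gives $b/(1-p)\le a/p$. Together with (3), this proves the following theorem.

**Theorem IV.1.** *If the permutation test has a perfect action, then for every $w\ge2$ the **PATH** protocol is perfectly private and achieves the rate $\eta/R_w$.*

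## V. Uncomputability of the Capacity

We now show that broadcast codes of rate close to $R_w$ yield nearly perfect actions as $w$ grows. The main result follows by combining this with Theorem III.2.

### A. Recovering Permutations from a Code

Fix the test, and let $t_0$ be the largest query length. Suppose that, along a sequence $w\to\infty$, there are broadcast codes of rate at most $(1+o(1))R_w$ and error at most $w^{-2}2^{-wt_0}$. The block length may vary with $w$. All asymptotic notation refers to this sequence, and implied constants depend only on the test and the resource.

Write $\xi\preceq\xi'$ if $H(\xi\mid\xi',W)=o(wN)$, and $\xi\equiv\xi'$ if this holds in both directions. The relation $\preceq$ is transitive. We write $\xi\preceq0$ when $\xi'$ is constant.

A *random set* is a subset of $\Omega$ that may be jointly distributed with everything else in any way. Its entropy is at most $N=o(wN)$. For a layer $U$ and a random set $I$, let $U[I]$ denote $I$ together with the entries of $U$ on $I$. We define the coins of all selections on one probability space, independently of each other and of $(A^k,W)$.

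**Lemma V.1.** *For each selection with a query, there are random indices $c(x)$ such that*

$$\big(D_{c(x)}(x)\big)_{x\in\Omega}\preceq\text{hint}.$$

*The indices are functions of $A^k$, $W$, the hint, and the coins that set the active points and directions. Moreover, every ballast or spare vector is $\preceq0$.*

*Proof.* Let $Q_x$ record whether $x$ is active and, if so, its direction and line. Let $\mu$ be the conditional law of $D(x)$ given $W$, the hint, and all $Q_y$ with $y\ne x$. Let $d^*$ be a most likely value under $\mu$.

Suppose that $d$ differs from $d^*$ in every coordinate. Independently of $D(x)$ and the conditioning, $x$ is active with direction $d-d^*$ with probability at least $w^{-1}2^{-wt}$. In that event $d$ and $d^*$ give the decoder the same input, so it errs with conditional probability at least $\mu(d)$. Different $d$ give disjoint events. By our bound on the error, $D(x)$ differs from $d^*$ in every coordinate with probability at most $1/w$.

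Let $c(x)$ be the first coordinate on which they agree, or 1 if there is none. Given $W$, the hint, $Q=(Q_x)_x$ and $c$, all the symbols $D_{c(x)}(x)$ can be guessed with at most $N/w$ errors in expectation. Their conditional entropy is therefore at most $2N$. Since $H(Q)\le N(1+2t)$ and $H(c)\le N\log t$, the first claim follows.

The ballast and spare vectors are decoded without a hint. The second claim thus follows from Fano's inequality and $H(Q)=O(N)$. ∎

**Lemma V.2.** *All layers of one path are equivalent under $\equiv$. If $U$ and $U'$ are layers of different paths, then $I(U;U'\mid W)=o(wN)$. For every layer $U$ and random set $I$,*

$$H(U[I]\mid W)=w\,\mathbb E|I|+o(wN).\tag{5}$$

*Proof.* The first claim is Lemma V.1 for the forward and backward selections.

Choose one layer from each path. By the first claim and Lemma V.1, $A^k\preceq$ this collection. By (4) and the rate bound, $H(A^k|W)\ge\nu wN-o(wN)$. So the $\nu$ chosen layers have nearly maximal joint entropy given $W$. This proves the second claim and shows that $H(U|W)=wN-o(wN)$.

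Finally, $H(U[I]\mid W)\le N+w\mathbb E|I|$, and the same bound holds for $I^c$. The two entropies sum to at least $H(U|W)$, which gives (5). ∎

Say that a random permutation $\pi$ of $\Omega$ *carries* a layer $U$ to a layer $V$ if $U[I]\equiv V[\pi I]$ for every random set $I$. This notion respects inverses and composition. It is also preserved when $\pi$ is changed on an expected $o(N)$ points.

We use the following form of the Friedgut–Kalai–Naor theorem [19], [22, Section 2.5]. There is an absolute constant $\kappa$ with this property: if $f:\{\pm1\}^N\to\{\pm1\}$ has Fourier weight $1-\delta$ on level one, then $f$ differs from some coordinate, or from its negation, with probability at most $\kappa\delta$.

**Lemma V.3.** *For each match selection, there is a random permutation that carries $U$ to $V$ and also carries $U'$ to $V'$.*

*Proof.* Let $\Xi$ consist of $A^k$, $W$, and the coins for the active points and directions. It is independent of $T$. By Lemma V.1, the set $\Phi(T)$ of points with index 1 is a function of $(\Xi,T)$, and

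$$\big(V[\Phi(T)],\,V'[\Phi(T)^c]\big)\preceq\big(U[T],\,U'[T^c]\big).$$

By Lemma V.2, the two paths are independent given $W$, up to $o(wN)$ bits of mutual information. Hence $V[\Phi(T)]\preceq U[T]$ and $V'[\Phi(T)^c]\preceq U'[T^c]$. By (5), both $\Phi(T)$ and its complement have expected size at most $N/2+o(N)$. Both expected sizes are therefore $N/2+o(N)$, and comparing entropies gives

$$V[\Phi(T)]\equiv U[T],\qquad V'[\Phi(T)^c]\equiv U'[T^c].\tag{6}$$

Call a random set *fair* if it is uniform and independent of $\Xi$. Relation (6) holds for every fair set. Let $T_1,T_2,T_3$ be fair sets with any joint law. Applying (6) to each and then using (5) gives

$$\mathbb E\Big|\bigcup_j\Phi(T_j)\Big|=\mathbb E\Big|\bigcup_jT_j\Big|+o(N).\tag{7}$$

The sets may coincide. By inclusion–exclusion, the same identity therefore holds for intersections and for the symmetric difference of two sets. We use it three times.

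First, let $f_y(T)=1$ if $y\in\Phi(T)$ and $f_y(T)=-1$ otherwise. Let $\omega_j$ be the Fourier weight of $f_y$ on level $j$, averaged over $y$ and $\Xi$. Obtain $T'$ from $T$ by changing the membership of each point independently with probability $(1-\rho)/2$. The identity for symmetric differences reads

$$\sum_j\rho^j\omega_j=\rho+o(1).$$

Taking $\rho=0$ gives $\omega_0=o(1)$. Taking $\rho=1/2$ then gives $\frac12-o(1)\le\frac12\omega_1+\frac14(1-\omega_1)$, so $\omega_1=1-o(1)$. By the Friedgut–Kalai–Naor theorem, each $y$ has a point $\psi(y)$ and a sign, both depending on $\Xi$, with the following property. Apart from an expected $o(N)$ errors, a positive $y$ lies in $\Phi(T)$ exactly when $\psi(y)\in T$, and a negative $y$ exactly when $\psi(y)\notin T$.

Second, take $T_1,T_2$ uniform and independent of each other and of $\Xi$, and put $T_3=T_1\triangle T_2$. These three fair sets have empty intersection, while any given point misses all three with probability $1/4$. The identity for intersections shows that the expected number of negative points is $o(N)$. Thus $\mathbb E|\Phi(T)\triangle\psi^{-1}(T)|=o(N)$.

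Third, let $I_0=\Omega\setminus\psi(\Omega)$. The sets $T$ and $T\triangle I_0$ are fair and have the same preimage under $\psi$. The identity for symmetric differences gives $\mathbb E|I_0|=o(N)$. Changing $\psi$ at $|I_0|$ points makes it a permutation, which we call $\pi^{-1}$. By (6), every fair set $T$ now satisfies

$$U[T]\equiv V[\pi T],\qquad U'[T]\equiv V'[\pi T].$$

It remains to pass from fair sets to arbitrary ones. The property $U[I]\equiv V[\pi I]$ is clearly preserved by the union of two sets. Suppose it holds for $I_1$ and $I_2$, and put $I=I_1\cap I_2$. Then $V[\pi I]\preceq U[I_j]$ for $j=1,2$, so

$$H(V[\pi I]\mid U[I],W)\le I(U[I_1];U[I_2]\mid U[I],W)+o(wN).$$

The right side is $o(wN)$ by (5). Also by (5), $U[I]$ and $V[\pi I]$ have the same entropy given $W$, up to $o(wN)$. So the property is preserved by intersections too.

Given any random set $I$, take $T$ uniform and independent of everything, and put $T'=T\triangle I^c$. Then $I=(T\cap T')\cup(T^c\cap T'^c)$, and the four sets on the right are fair. Hence $\pi$ carries $U$ to $V$. The same argument applies to $U'$ and $V'$. ∎

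**Lemma V.4.** *Let $U$ be a layer, $\tau$ a random permutation, and $\Delta$ a random set. Suppose that $U[I]\preceq U[\tau I]$ for every random set $I\subseteq\Delta$. Then $\tau$ moves an expected $o(N)$ points of $\Delta$.*

*Proof.* The graph joining $x$ to $\tau x\ne x$ is 3-colorable. So some $I\subseteq\Delta$ contains at least a third of the moved points of $\Delta$ and satisfies $I\cap\tau I=\emptyset$. By (5), $H(U[I]\mid U[\tau I],W)=w\mathbb E|I|+o(wN)$. The hypothesis makes this $o(wN)$. ∎

### B. Analysis and Capacity Bounds

Suppose that $\pi$ and $\pi'$ both carry $U'$ to $V'$. Then $U'[I]\equiv U'[\pi'^{-1}\pi I]$ for every random set $I$. By Lemma V.4, they differ on an expected $o(N)$ points.

All match selections for a generator $s$ share one reference step. Lemma V.3 therefore gives a single permutation $\pi_s$ that carries the tail to the head of every clause step labeled $s$. If there is no such step, choose $\pi_s$ arbitrarily. By Lemma V.1 for the swap selections, $J$ carries the tail to the head of every step labeled $J$.

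The permutations $\pi_s$ form a random action. Consider a clause path with word $u$, first layer $U$ and last layer $V$. By composition, the permutation $\pi_u$ assigned to $u$ carries $U$ to $V$.

Apply Lemma V.1 to the clause selection, and let $\Delta_u$ be the set of points whose index is $u$. The entries of $U+V$ on $\Delta_u$ are $\preceq0$. Hence, for every random set $I\subseteq\Delta_u$,

$$U[I]\preceq V[I]\equiv U[\pi_u^{-1}I].$$

By Lemma V.4, $\pi_u$ fixes all but an expected $o(N)$ points of $\Delta_u$. For each clause, the sets $\Delta_u$ partition $\Omega$. So the expected fraction of passing points tends to one, and the test has value 1.

The codes assumed in Section V-A exist whenever $\liminf_w R^*/R_w\le1$. We have therefore proved the following theorem.

**Theorem V.1.** *If the permutation test has value less than 1, then there is $\gamma>0$ such that $R^*\ge(1+\gamma)R_w$ for all sufficiently large $w$.*

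Combining this with Lemma II.1 and Theorems III.2 and IV.1 gives our main result.

**Theorem V.2.** *Fix the BES($p$) or BEC($p$) with rational $p\in(0,1)$, or the OT source. Given a Turing machine and an integer $w\ge2$, one can compute an integer $R_w\ge w$ and a selection problem with the following properties.*

- *Alice's samples are uniform, and Bob's function is linear in her sample for each value of his own.*
- *If the machine halts, then $C\ge\eta/R_w$ for every $w$, and this rate is achieved with perfect privacy.*
- *If the machine does not halt, then there is $\gamma>0$, depending on the machine and the resource, such that $C\le\eta/((1+\gamma)R_w)$ for all sufficiently large $w$.*

**Corollary V.1.** *For each of these fixed resources, no algorithm performs either of the following tasks on all selection problems with $0<C<\infty$.*

1. *List rational upper bounds on $C$ that converge to $C$. In particular, no algorithm approximates $C$ to a prescribed accuracy.*
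2. *Compute $1/C$ to within a fixed additive constant.*

*Proof.* Our problems have $C>0$ by the general protocol of [1], which uses only OT. They have $C<\infty$ by Theorem III.2. Indeed, the ballast of the clause $\{JJ\}$ is independent of Bob's input and must be decoded, so $R^*\ge2w$.

Given an algorithm for the first task, run it in parallel on the problems for all $w$, and stop when it lists a bound below $\eta/R_w$. Given an algorithm for the second task with error $d$, stop when its answer for some $w$ exceeds $R_w/\eta+d$. By Theorem V.2, and because $\gamma R_w\to\infty$, each search stops exactly when the machine does not halt. Running the machine alongside the search would decide the halting problem. ∎

The corollary excludes any single-letter formula, with computable bounds on its auxiliary alphabets, for the SFC capacity of the erasure channel on these sources. The proof uses both the correlation of the sources and the selection that stays fixed across samples. It does not settle the case of independent inputs, or the case in which the pairs $(A_i,B_i)$ are iid.
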